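# Noiseless Blind Calibration of Sensor Gains: Short Proofs and Exact Snapshot Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when the gains of $n$ sensors are determined, up to a common factor, by noiseless readings of unknown signals in a known $r$-dimensional subspace. The signal coefficients are assumed to have a joint density, and recovery is with probability one. We give a four-sentence proof of the main theorem of Balzano and Nowak: without offsets, $r$ snapshots suffice exactly when their incoherence condition holds. Unknown offsets cost one more snapshot. We also show that their second theorem, on bandlimited subspaces, is false as stated, and we replace it by an exact snapshot count. The count comes from a partition formula, essentially a special case of a theorem of Lovász, which we prove directly by differentiating one identity.

## 1 Introduction

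A deployed sensor network can rarely be exposed to a reference stimulus, so one would like to calibrate it from its ordinary readings. Balzano and Nowak [2] showed that this can be done when the signals lie in a known subspace. Their main result, Theorem 1, treats general subspaces. Their Theorem 2 asserts that far fewer snapshots can suffice for subspaces spanned by Discrete Fourier Transform (DFT) vectors.

We make three contributions. All concern noiseless readings, a known subspace and jointly continuous signals, and recovery always means recovery up to scale with probability one.

First, we prove Theorem 1 of [2], including the necessity of its incoherence condition, by a single observation about subspaces. The idea that the snapshots span the signal space is already in [2]. We show that the rest of that proof can be dropped.

Second, we give a short, self-contained proof of an exact criterion for recovery from any number of snapshots. It includes the optimal count that Li, Lee and Bresler [5] obtained for generic subspaces.

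Third, we settle the bandlimited case. Theorem 2 of [2] cannot be proved at its stated strength, because it fails for a network of ten sensors. We find the correct count for every frequency support. The number given in [2] turns out to be exact, for unknown offsets, when the frequencies are consecutive or $n$ is prime.

As a preview, let $d$ be the entrywise ratio of a candidate gain vector to the true one. The candidate fits the data when multiplication by $d$ keeps every snapshot in the signal subspace. If the snapshots span the subspace, this condition no longer involves the data, and the first result follows. If they do not, we let $d$ vary with the snapshots and differentiate. The level sets of $d$ then partition the sensors, and counting dimensions for that partition gives the exact number of independent solutions.

## 2 Problem Formulation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Products $u\circ v$ and quotients of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. The signals $x_1,\dots,x_k$ lie in a subspace $\mathcal S\subset\mathbb F^n$, and the sensors report

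$$y_j=(x_j-\beta)/\alpha,\qquad j=1,\dots,k.$$

The gains $\alpha\in\mathbb F^n$ have no zero entry, and $\beta\in\mathbb F^n$ holds the offsets. Let $P$ be the orthogonal projection onto $\mathcal S^\perp$, so that $Pv=0$ exactly when $v\in\mathcal S$.

When $\beta=0$, the gains are sought among the solutions $\widehat\alpha\in\mathbb F^n$ of

$$P\,\mathrm{diag}(y_j)\,\widehat\alpha=0,\qquad j=1,\dots,k. \tag{1}$$

When $\beta$ is unknown, it is eliminated by subtracting the average reading $\bar y$:

$$P\,\mathrm{diag}(y_j-\bar y)\,\widehat\alpha=0,\qquad j=1,\dots,k. \tag{2}$$

These are systems (13) and (5) of [2]. A system *recovers the gains* if its only solutions are the multiples of $\alpha$. The normalization $\alpha(1)=1$ then determines $\alpha$.

## 3 Initial Observations

### 3.1 Removing the Gains

Put $\widehat\alpha=\alpha\circ d$. When $\beta=0$ we have $\mathrm{diag}(y_j)\widehat\alpha=d\circ x_j$, so (1) becomes

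$$d\circ x_j\in\mathcal S,\qquad j=1,\dots,k. \tag{3}$$

Recovery means that only constant vectors $d$ satisfy (3).

### 3.2 Removing the Offsets

The vectors $y_j-\bar y$ have the same span as the differences $y_j-y_k=(x_j-x_k)/\alpha$, $j<k$. Hence (2) is equivalent to (1) for the $k-1$ signals $x_j-x_k$. If the coefficients of the $x_j$ have a joint density, so do those of the differences, being their image under a surjective linear map. Every result below about (1) with $k$ snapshots therefore holds for (2) with $k+1$ snapshots.

Theorem 1 of [2] is worded for system (2) with $k\ge r$, but its proof treats (1). The extra snapshot for (2) cannot be avoided. For example, the zero-sum vectors in $\mathbb R^3$ satisfy condition A3 below with $r=2$, yet two snapshots give (2) at most one independent equation in three unknowns.

## 4 Gain Calibration

### 4.1 General Conditions

We use the hypotheses of [2], except that the signals need not have mean zero.

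**A1. Oversampling.** The subspace $\mathcal S$ is known and has a basis $\phi_1,\dots,\phi_r$, where $0<r<n$. We write $\Phi=[\phi_1,\dots,\phi_r]$.

**A2. Randomness.** The $kr$ coefficients of $x_1,\dots,x_k$ in this basis have a joint density on $\mathbb F^{kr}$.

**A3. Incoherence.** The matrix $M_\Phi$ obtained by stacking $P\,\mathrm{diag}(\phi_1),\dots,P\,\mathrm{diag}(\phi_r)$ has rank $n-1$.

We use A2 only through the fact that a nonzero polynomial in the coefficients is nonzero with probability one.

**Theorem 1.** *Assume A1, A2, $\beta=0$ and $k\ge r$. With probability one, the solutions of (1) are the vectors $\alpha\circ d$ with $M_\Phi d=0$, and so (1) recovers the gains if and only if A3 holds. For arbitrary offsets, the same is true of (2) when $k\ge r+1$.*

All proofs are in the Appendix. The proof of Theorem 1 is independent of the results that follow.

### 4.2 Fewer Snapshots

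For a set $B$ of sensors, let $r(B)$ be the rank of the rows of $\Phi$ indexed by $B$. For a partition $\pi$ of the sensors into $|\pi|$ nonempty blocks, define

$$e(\pi)=\sum_{B\in\pi}r(B)-r.$$

A vector $d$ that is constant on each block has $|\pi|$ free parameters, and each snapshot imposes at most $e(\pi)$ independent equations on them. The next result says that this count accounts for every failure of calibration.

**Proposition 1.** *Assume A1, A2, $\beta=0$ and $k\ge1$. With probability one, the solution space of (1) has dimension*

$$\max_\pi\ \bigl(|\pi|-k\,e(\pi)\bigr).$$

*Thus (1) recovers the gains with probability one if $k\,e(\pi)\ge|\pi|-1$ for all $\pi$, and with probability zero otherwise. The maximum is attained by a partition that is invariant under every permutation of the sensors preserving $\mathcal S$.*

### 4.3 Bandlimited Subspaces

Now index sensors and frequencies by $\mathbb Z_n$, and let $f_m(t)=e^{-2\pi imt/n}$.

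**B1. Bandlimited signals.** For a known set $\Omega\subset\mathbb Z_n$ of size $r$, with $0<r<n$, the space $\mathcal S$ consists of the vectors of $\mathbb F^n$ in the complex span of $\{f_m:m\in\Omega\}$. If $\mathbb F=\mathbb R$, we require $\Omega=-\Omega$.

The set $\Omega$ is *aperiodic* if $\Omega+h\ne\Omega$ for all $h\neq0$. Theorem 2 of [2] asserts that $\lceil\frac{n-1}{n-r}\rceil+1$ snapshots suffice for every aperiodic $\Omega$. The correct count involves the subgroups $H$ of $\mathbb Z_n$.

**Theorem 2.** *Assume B1, A2, $\beta=0$ and $k\ge1$. With probability one, the solution space of (1) has dimension*

$$\max_H\ \bigl(|H|-k(|\Omega+H|-r)\bigr).$$

*If $\Omega$ is not aperiodic, no number of snapshots recovers the gains. If it is aperiodic, (1) recovers them with probability one exactly when*

$$k\ \ge\ \max_{H\ne\{0\}}\left\lceil\frac{|H|-1}{|\Omega+H|-r}\right\rceil. \tag{4}$$

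*For arbitrary offsets, (2) requires exactly one more snapshot.*

The subgroup $H=\mathbb Z_n$ gives the lower bound $\lceil\frac{n-1}{n-r}\rceil$ of [2]. In the following cases that bound is attained.

**Corollary 1.** *Assume A1 and A2, and suppose that one of the following holds:*

*(a) every $r$ rows of $\Phi$ are linearly independent;*

*(b) B1 holds and $\Omega$ consists of cyclically consecutive frequencies;*

*(c) B1 holds and $n$ is prime.*

*Then the least $k$ giving recovery with probability one is $\lceil\frac{n-1}{n-r}\rceil$ for (1) with $\beta=0$, and $\lceil\frac{n-1}{n-r}\rceil+1$ for (2).*

## 5 Evaluation

We test the hypotheses of Theorem 2 of [2] on two examples that can be checked by hand.

### 5.1 Aperiodicity Is Not Enough

Take $n=2q$ with $q\ge5$, and let $\Omega$ be the set of nonzero even residues, so that $r=q-1$. A shift preserving $\Omega$ must be even, and must then fix the one missing even residue, $0$. Hence $\Omega$ is aperiodic, and the count asserted in [2] is

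$$\left\lceil\frac{2q-1}{q+1}\right\rceil+1=3.$$

Here $\mathcal S$ consists of the vectors of period $q$ whose entries sum to zero. For $d$ of period $q$, condition (3) reduces to

$$\sum_{t=0}^{q-1}d(t)\,x_j(t)=0,\qquad j=1,\dots,k.$$

These are $k$ equations in $q$ unknowns, so recovery requires $k\ge q-1=r\ge4$. Three snapshots fail for every realization of the signals, with either system and over either field. The smallest member of this family is $n=10$, $\Omega=\{2,4,6,8\}$.

The gap in [2] is in the last step of the proof. An argument that each fixed vector avoids a random nullspace with probability one is used to conclude that all nonzero vectors avoid it simultaneously.

### 5.2 Uncorrelated Snapshots Are Not Enough

In the bandlimited case, [2] asks only that the snapshots be uncorrelated and have mean zero, each with its own density. This allows $x_j=\varepsilon_jx$, where $x$ is a standard Gaussian vector in $\mathcal S$ and the $\varepsilon_j$ are independent fair signs, independent of $x$. All snapshots then give the same equations in (3). We therefore keep A2 in Theorem 2. It holds, in particular, for independent snapshots with densities.

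## 6 Related Work

The closest work is [2], from which we take the model, the substitution (3) and the spanning idea. Its proof of Theorem 1 separates the case $r=1$, counts ranks, and argues by contradiction about cancelling components outside $\mathcal S$. Ours needs none of these steps. For this theorem the improvement is one of economy, and we claim no new idea.

Nguyen, Liu and Do [7] characterized uniqueness in the same factorization problem by a nonseparability condition on $\Phi$. Li, Lee and Bresler [4] reproved that result within a general theory of identifiability up to transformation groups. In [5, Theorem 2.1] they reached $k\ge\frac{n-1}{n-r}$ for almost every complex $\Phi$, by constructing a special matrix and counting its left null vectors. Corollary 1(a) gives this count under an explicit condition on $\Phi$, without a construction.

The formula in Proposition 1 belongs to the theory of Dilworth truncation. Lovász [6] showed that, for nonzero subspaces $W_1,\dots,W_n$ and a generic hyperplane $h$,

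$$\dim\sum_i(W_i\cap h)=\min_\pi\sum_{B\in\pi}\Bigl(\dim\sum_{i\in B}W_i-1\Bigr).$$

When $\Phi$ has no zero row, our formula is the case in which $W_i$ is spanned by the $k$ functionals on $\mathcal S^k$ that read sensor $i$, and $h$ annihilates the observed signals. These intersections already appear in [5]. Raz and Wigderson [8] give a detailed proof of Lovász's theorem. Antolini, Dewar and Tanigawa [1] give a shorter one and apply it to Hadamard products of linear spaces.

We do not invoke Lovász's theorem, and our argument uses neither induction nor submodularity. Perturbing a matrix of maximal rank to first order is a classical device, going back at least to Flanders [3]. We have not found our level-set argument, the count (4), or the example of Section 5.1 in the literature.

## 7 Extensions and Future Work

Our results assume exact data and an exact subspace. For noisy readings one would want to bound the second smallest singular value of the calibration system, and it is natural to ask whether the slack in $k\,e(\pi)\ge|\pi|-1$ plays a role in such a bound. Signals with temporal dependence strong enough to violate A2 also remain to be treated.

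## 8 Conclusions

For noiseless, jointly continuous signals in a known subspace, the main theorem of blind calibration follows from the fact that a subspace contains a list of vectors exactly when it contains their span. With fewer snapshots, recovery is decided by a dimension count over partitions of the sensors. For bandlimited signals, only the partitions into residue classes need to be checked.

## Appendix

By Section 3.2, it is enough to prove each statement for system (1) with $\beta=0$.

### Theorem 1

*Proof.* Write $\widehat\alpha=\alpha\circ d$ and consider the subspace $W=\{x: P(d\circ x)=0\}$. System (1) says that $W$ contains $x_1,\dots,x_k$, and $M_\Phi d=0$ says that $W$ contains $\phi_1,\dots,\phi_r$. These conditions agree for every $d$ once the snapshots span $\mathcal S$, which has probability one because the determinant of the first $r$ coefficient vectors is a nonzero polynomial. Since $M_\Phi\mathbf 1=0$, condition A3 says exactly that the solutions $d$ are the constants. ∎

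### Proposition 1

*Proof.* Let $E=\mathcal S^k$ be the space of $n\times k$ matrices with columns in $\mathcal S$, and let $X=[x_1,\dots,x_k]\in E$. Write $dZ$ for $\mathrm{diag}(d)Z$. By (3), we need the dimension of

$$K(X)=\{d\in\mathbb F^n: dX\in E\}.$$

**Step 1: A bound for every partition.** Given $\pi$, let $A$ be the space of vectors that are constant on its blocks. Let $E_\pi$ be the span of all $aZ$ with $a\in A$ and $Z\in E$. Then $E_\pi$ contains $E$ and is the direct sum of the spaces $\mathbf 1_BE$, $B\in\pi$, which have dimensions $k\,r(B)$. Hence $\dim(E_\pi/E)=k\,e(\pi)$. The linear map

$$L:A\to E_\pi/E,\qquad a\mapsto aX+E,$$

has kernel $K(X)\cap A$. Therefore

$$\dim K(X)\ge|\pi|-k\,e(\pi), \tag{5}$$

with equality if $K(X)\subset A$ and $L$ is onto. We now find a partition with both properties.

**Step 2: Choosing the partition.** Call a polynomial map $d:E\to\mathbb F^n$ a *polynomial solution* if $d(Z)\in K(Z)$ for all $Z\in E$. Define $\pi$ by putting two sensors in the same block when the corresponding entries of every polynomial solution are equal as polynomials. All polynomial solutions then take values in $A$.

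The linear equations defining $K(Z)$ have coefficients linear in $Z$. Take a minor $\Delta$ of this system that is of largest size among those not identically zero. Cramer's rule gives polynomial solutions whose values form a basis of $K(Z)$ wherever $\Delta(Z)\ne0$. So $K(X)\subset A$ with probability one.

For any two distinct blocks, the polynomial solutions that agree on them form a proper subspace of the space of polynomial solutions. Finitely many proper subspaces cannot cover a vector space over $\mathbb F$. Hence some polynomial solution $g$ has distinct polynomials on distinct blocks. With probability one, $g(X)$ takes distinct values on distinct blocks. By Lagrange interpolation, every $a\in A$ is then a polynomial in $g(X)$, evaluated entrywise.

**Step 3: Differentiating.** Let $V=E+AX$. For $Z\in E$ and all $t$, we have $g(X+tZ)\,(X+tZ)\in E$. Differentiating at $t=0$ gives

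$$g(X)Z+\dot gX\in E,\qquad\text{where }\ \dot g=\tfrac{d}{dt}\,g(X+tZ)\big|_{t=0}\in A.$$

Thus $g(X)E\subset V$. Also $g(X)AX\subset AX$, since $A$ is closed under entrywise products. So $V$ is invariant under multiplication by $g(X)$, and hence, by Step 2, under multiplication by every $a\in A$. Since $V$ contains $E$, it contains $E_\pi$. This says that $L$ is onto, so equality holds in (5) and the formula follows.

Finally, let $\sigma$ be a permutation matrix with $\sigma\mathcal S=\mathcal S$. If $d$ is a polynomial solution, so is $Z\mapsto\sigma^{-1}d(\sigma Z)$. The partition of Step 2 is therefore invariant under $\sigma$. ∎

### Theorem 2

*Proof.* Circular shifts preserve $\mathcal S$, so the maximum in Proposition 1 may be taken over shift-invariant partitions of $\mathbb Z_n$. In such a partition the block containing $0$ is its own stabilizer, hence a subgroup, and the other blocks are its cosets. The blocks are thus the residue classes modulo a divisor $p$ of $n$.

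The ranks $r(B)$ can be computed over $\mathbb C$ in the DFT basis. The vectors constant on these blocks are spanned by the $f_h$ with $h\in H$, where $H$ is the subgroup of order $p$. As in Step 1, $\sum_Br(B)$ is the dimension of the span of the products

$$f_h\circ f_m=f_{h+m},\qquad h\in H,\ m\in\Omega.$$

This dimension is $|\Omega+H|$. Hence $|\pi|=|H|$ and $e(\pi)=|\Omega+H|-r$, which gives the formula.

The maximum equals $1$ exactly when $k(|\Omega+H|-r)\ge|H|-1$ for all $H\neq\{0\}$. If $\Omega$ is not aperiodic, some such $H$ has $\Omega+H=\Omega$, and (5) gives a nonconstant solution for every $k$ and every $X$. Otherwise $|\Omega+H|>r$ for all such $H$, and the inequalities are equivalent to (4). ∎

### Corollary 1

*Proof.* Each snapshot gives at most $n-r$ independent equations, so $k(n-r)\ge n-1$ is necessary. Suppose this inequality holds.

In case (a), $r(B)=\min(|B|,r)$. If every block of $\pi$ has at most $r$ sensors, then $k\,e(\pi)=k(n-r)\ge n-1\ge|\pi|-1$. Otherwise one block has rank $r$ and each of the others has rank at least $1$, so $e(\pi)\ge|\pi|-1$. In both situations Proposition 1 gives recovery.

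Case (b) reduces to (a). Up to nonzero row factors, any $r$ rows of the DFT basis form a Vandermonde matrix with distinct nodes.

In case (c), the only nonzero subgroup is $\mathbb Z_n$, and Theorem 2 applies. ∎
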